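\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Remark}{\bf Remark}[section]
\newtheorem{Problem}{\bf Problem}[section]
\newtheorem{Theorem}{\bf Theorem}[section]
\newtheorem{Lemma}{\bf Lemma}[section]
\newtheorem{Assumption}{\bf Assumption}[section]
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\newcommand{\col}{\operatorname{col}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\LARGE Adaptive Leader-Following Consensus for a Class of Nonlinear Multi-Agent Systems over Directed Networks with Arbitrarily Long Outages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the directed time-varying networks over which a class of higher-order nonlinear followers with matched uncertainties can track a linear leader. The leader may be exponentially unstable. Its matrix and state are available, free of noise, only to the followers currently linked to it. We first construct a continuous adaptive distributed observer that becomes exact after a time independent of the initial states and of the leader, provided that the edges whose weights have divergent integrals contain a spanning tree rooted at the leader. Neither a dwell time nor a bound on the outages is needed. We then obtain one distributed adaptive law that achieves asymptotic consensus over all such networks. For networks that switch among finitely many graphs with a dwell time, an observable output can replace the leader's state, and the connectivity condition is also necessary for tracking a non-decaying reference from arbitrary initial times. Finally, no finite-dimensional locally Lipschitz law works for all these networks and leaders from arbitrary initial states.
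\end{abstract}

\section{Introduction}

In the leader-following consensus problem, a group of agents must track a signal that only some of them receive. When links come and go, a basic question is how much communication this takes. The usual hypothesis is the jointly connected condition, under which the union of the graphs over each of a sequence of windows of bounded length has a spanning tree rooted at the leader.

Under this condition and a dwell time, Liu and Huang \cite{LH} solved the problem for higher-order nonlinear followers with unknown parameters and a neutrally stable leader, using the adaptive distributed observer of \cite{CH}. That observer also converges for leaders with no eigenvalue in the open right half-plane \cite{TL}. Huang \cite{H24} extended \cite{LH} to followers of different orders, bounded disturbances with unknown bounds, and a leader whose output alone is measured. There, the leader is marginally stable and the graph among the followers is undirected. Exponentially unstable leaders have been treated under periodic switching \cite{HH}, under a network-dependent bound on the instability \cite{CLH}, and by a network transformation \cite{Xu}. Leaders with unknown parameters were treated in \cite{LWH}. These works all keep a jointly connected condition. The fixed-time observer of \cite{Cao} tolerates denial-of-service attacks, with gains tied to the attack parameters.

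Less is known when the windows are unbounded. For single integrators, the edges with divergent weight integrals determine whether consensus is reached, if the weights satisfy a balance condition \cite{HT,SJ}. Without balance, averaging over a digraph can fail \cite{Moreau}. The work closest to our observer is that of Mitra, Richards, Bagchi and Sundaram \cite{Mitra}, who estimate the state of a discrete-time linear system from distributed measurements. Each node keeps the age of its information and rejects older information, and we borrow this idea. In \cite{Mitra}, all nodes know the system matrix, the ages have prescribed initial values, an estimate is copied in a single step, and the windows grow at most linearly. The problem of \cite{LH} calls for differential equations with arbitrary initial states. A short contact then transfers an estimate only in part, and an initial age may be false.

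In this paper, we remove both standing assumptions of the main theorem of \cite{LH}. The results are as follows. First, one control law achieves consensus for every leader matrix and every directed network whose edges with divergent weight integrals contain a spanning tree rooted at the leader (Theorem \ref{Tmain}). Its observer is exact after a time that does not depend on the initial states or on the leader (Theorem \ref{Tobs}). Second, for a non-decaying reference and arbitrary initial times, we give a necessary and sufficient condition on the network for the problem to be solvable (Theorem \ref{Tiff}). Third, for switching networks with a dwell time, the leader need only transmit its matrix and an observable output (Theorem \ref{Tout}). This also removes the marginal stability, undirected graph and bounded window assumptions of \cite{H24}. Finally, our observer is continuous but not Lipschitz in its state, and no finite-dimensional locally Lipschitz law has the same scope (Theorem \ref{Tlip}).

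Section \ref{PF} states the problem. Section \ref{OBS} develops the observer, and Section \ref{MR} contains the control law and the main theorems. An example and concluding remarks follow in Sections \ref{EX} and \ref{CON}.

{\bf Notation.} $\col(\cdot)$ stacks its arguments and $\|\cdot\|$ is the Euclidean norm. $|X|_\infty$ is the largest absolute entry of a vector or matrix $X$, and $\|A\|_\infty$ is the largest absolute row sum of $A$. For real $y$, let $y^+=\max\{y,0\}$, $y^-=\max\{-y,0\}$ and
\[
\phi(y)=\operatorname{sgn}(y)\big(|y|^{1/2}+|y|^{3/2}\big).
\]
The function $\phi$ acts entrywise on vectors and matrices. Solutions are understood in the sense of Carath\'eodory and need not be unique. For a right-hand side that is measurable in time, continuous in the state and bounded on bounded sets, local solutions exist, and a maximal solution defined on a bounded interval is unbounded \cite[Sec.~I.5]{Hale}. If $W$ is the maximum of finitely many absolutely continuous functions $W_k$, then $W$ is absolutely continuous. Moreover, at almost every $t$, $\dot W=\dot W_k$ for each maximizing $k$, because $W-W_k$ has a minimum at $t$.

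\section{Problem Formulation}\label{PF}

For $i=1,\dots,N$, the $i$th follower is
\begin{equation}\label{plant}
\begin{split}
\dot x_{ki}&=x_{(k+1)i},\quad k=1,\dots,r_i-1,\\
\dot x_{r_ii}&=f_i^T(x_i,t)\theta_i+d_i(w)+b_i(t)+u_i,
\end{split}
\end{equation}
with state $x_i=\col(x_{1i},\dots,x_{r_ii})\in\R^{r_i}$ and input $u_i\in\R$. The constant vector $\theta_i$ is unknown. The known function $f_i$ is continuous in $x_i$, measurable in $t$ and bounded on bounded sets, and the known function $d_i$ is continuous. The unknown disturbance $b_i$ is measurable, and $|b_i(t)|\le D_i$ for an unknown constant $D_i$. The leader is
\begin{equation}\label{leader}
\dot v=Sv,\qquad y_0=Cv,
\end{equation}
where $v=\col(x_0,w)\in\R^q$, $S=\operatorname{diag}(S_a,S_b)$, and $C=[\,C_a\ \ 0\,]$ is a known row vector. The matrices $S_a$ and $S_b$ are arbitrary.

The network has nodes $0,1,\dots,N$, with node $0$ the leader. It is described by measurable, locally bounded weights $a_{ij}:[0,\infty)\to[0,\infty)$, $1\le i\le N$, $0\le j\le N$, with $a_{ii}=0$. The edge $(j,i)$ is present at time $t$ if $a_{ij}(t)>0$. We speak of a \emph{dwell-time network} if the weights take finitely many values and are constant between switching instants that are at least $h>0$ apart. In that case $\underline a$ denotes the least positive weight.

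Let $I_i(t)$ be the data that follower $i$ receives at time $t$. For each $j$ with $a_{ij}(t)>0$, it consists of $a_{ij}(t)$ together with $(x_j,\zeta_j)$ if $j\ge1$, or $(S,v)$ if $j=0$. A distributed control law has the form
\begin{equation}\label{form}
u_i=h_i(t,x_i,\zeta_i,I_i(t)),\qquad \dot\zeta_i=l_i(t,x_i,\zeta_i,I_i(t)),
\end{equation}
where $\zeta_i$ ranges over a Euclidean space. We require the closed-loop right-hand side to be measurable in time, continuous in the state and bounded on bounded sets.

\begin{Problem}\label{P}
Find a law \eqref{form} such that, for all $\theta_i$ and $b_i$, every $t_0\ge0$, and all $x_i(t_0)$, $\zeta_i(t_0)$ and $v(t_0)$, every maximal closed-loop solution is defined on $[t_0,\infty)$ and satisfies
\begin{equation}\label{goal}
\lim_{t\to\infty}\big(x_{ki}(t)-y_0^{(k-1)}(t)\big)=0,\quad k=1,\dots,r_i,\quad i=1,\dots,N.
\end{equation}
\end{Problem}

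\begin{Remark}
The problem of \cite{LH} is the case where $r_i=r$, $b_i=0$, $S_a$ is an $r\times r$ companion matrix and $C_a=[\,1\ 0\ \cdots\ 0\,]$. Then \eqref{goal} reads $x_i-x_0\to0$. There, the eigenvalues of $S$ are assumed distinct and on the imaginary axis. The initial time in \cite{LH} is $0$, which makes no difference because the hypotheses there survive a shift of time.
\end{Remark}

Call the edge $(j,i)$ \emph{persistent} if $\int_0^\infty a_{ij}\,dt=\infty$, and \emph{recurrent} if $\int_T^\infty a_{ij}\,dt>0$ for every $T$. We consider the following two conditions.

\begin{Assumption}\label{Aper}
Every follower is reachable from node $0$ along persistent edges.
\end{Assumption}

\begin{Assumption}\label{Arec}
Every follower is reachable from node $0$ along recurrent edges.
\end{Assumption}

\begin{Remark}\label{Rjc}
Assumption \ref{Aper} implies Assumption \ref{Arec}. For a dwell-time network they are equivalent, since each appearance of an edge adds at least $\underline a h$ to its integral. A dwell-time network is \emph{jointly connected}, as assumed in \cite{LH,H24}, if there are switching instants $0=T_0<T_1<\cdots$ with $T_{k+1}-T_k\le\nu$ such that the union of the graphs over each window $[T_k,T_{k+1})$ has a spanning tree rooted at node $0$. Some tree then recurs infinitely often, so Assumption \ref{Aper} holds.
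\end{Remark}

\section{Adaptive Distributed Observer}\label{OBS}

Let $\hat S_0=S$ and $\hat v_0=v$. The observer used in \cite{CH,LH} is
\[
\dot{\hat S}_i=\mu_1\sum_{j=0}^Na_{ij}(\hat S_j-\hat S_i),\qquad
\dot{\hat v}_i=\hat S_i\hat v_i+\mu_2\sum_{j=0}^Na_{ij}(\hat v_j-\hat v_i).
\]
Long outages harm it in two ways. A well informed follower can be pulled away by a badly informed one, and a small error in a frequency has time to become a large error in phase.

We address the first difficulty with a scalar age $\tau_i$, and the second with the function $\phi$, whose two powers are the usual device of fixed-time stabilization \cite{Polyakov}. Fix any $\mu>0$ and let $\tau_0=0$. For $i=1,\dots,N$, our observer is
\begin{equation}\label{obs}
\begin{split}
\dot\tau_i&=1+(\mu\tau_i^-)^2-\sum_{j=0}^Na_{ij}(t)\delta_{ij}^2,\\
\dot{\hat S}_i&=\sum_{j=0}^Na_{ij}(t)g_{ij}\,\phi(\hat S_j-\hat S_i),\\
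\dot{\hat v}_i&=\hat S_i\hat v_i+\kappa_i\sum_{j=0}^Na_{ij}(t)g_{ij}\,\phi(\hat v_j-\hat v_i),
\end{split}
\end{equation}
where $\tau_i\in\R$, $\hat S_i\in\R^{q\times q}$, $\hat v_i\in\R^q$, and
\[
\delta_{ij}=\mu(\tau_i-\tau_j^+)^+,\qquad
g_{ij}=4\mu\big(\delta_{ij}^{1/2}+\delta_{ij}^2\big),\qquad
\kappa_i=e^{\|\hat S_i\|_\infty(\tau_i+1/\mu)/2}.
\]
It has one more scalar state than the observer above. It uses no common clock, no bound on $S$ or $N$, and no information on future weights.

A \emph{journey} to node $i$ (a term from \cite{Cast}) consists of nodes $0=i_0,i_1,\dots,i_\ell=i$ and times $\alpha_0<\dots<\alpha_\ell$ such that
\[
m_k=\int_{\alpha_{k-1}}^{\alpha_k}a_{i_ki_{k-1}}(t)\,dt>0,\qquad k=1,\dots,\ell.
\]
It departs at $\alpha_0$, arrives at $\alpha_\ell$, and has \emph{resistance} $R=\sum_{k=1}^\ell 1/m_k$. We call $p_i(t)=t-\tau_i(t)$ the \emph{time stamp} of node $i$, and we put $t_1=t_0+2/\mu$.

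\begin{Lemma}\label{Lage}
For any network and any initial states at $t_0$, every maximal solution of \eqref{leader}, \eqref{obs} has the following properties.
\begin{enumerate}
\item It is defined on $[t_0,\infty)$, and the $\hat S_i$ are bounded.
\item For $t\ge t_1$ and $i\ge1$, we have $\tau_i\ge0$ and
\begin{equation}\label{stamp}
\delta_{ij}=\mu(p_j-p_i)^+,\qquad \dot p_i=\sum_{j=0}^Na_{ij}\delta_{ij}^2 .
\end{equation}
\item If a journey to $i$ has $\alpha_0\ge t_1$, then $p_i(t)\ge\alpha_0-R/\mu^2$ for all $t\ge\alpha_\ell$.
\end{enumerate}
\end{Lemma}

\begin{Proof}
If $\tau_i\le0$, then all $\delta_{ij}$ vanish and $\dot\tau_i=1+\mu^2\tau_i^2$. Hence $\tau_i$ cannot leave $[0,\infty)$. While $\tau_i$ is negative, $\arctan(\mu\tau_i)$ increases at the rate $\mu$, so this lasts less than $\pi/(2\mu)<2/\mu$. If $\tau_i\ge0$, then $\dot\tau_i\le1$. Thus $\tau_i$ is bounded on bounded intervals.

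At an entry where $\max_{0\le i\le N}|\hat S_i|_\infty$ is attained, no coupling term increases the absolute value of that entry. This maximum is therefore nonincreasing, and $\|\hat S_i\|_\infty\le c$ for $0\le i\le N$ and some constant $c$. For the same reason, $W=\max_{0\le i\le N}|\hat v_i|_\infty$ satisfies $\dot W\le cW$ almost everywhere. There is thus no finite escape time, and parts 1) and 2) follow.

By \eqref{stamp} and $p_0(t)=t$, all stamps are nondecreasing on $[t_1,\infty)$. Let $t_1\le\alpha<\alpha'$ and $m=\int_\alpha^{\alpha'}a_{ij}\,dt>0$, and put $y(t)=p_j(\alpha)-p_i(t)$. If $y(\alpha')>0$, then $y>0$ and $\dot y\le-\mu^2a_{ij}y^2$ on $[\alpha,\alpha']$, which gives $1/y(\alpha')\ge\mu^2m$. In either case,
\[
p_i(\alpha')\ge p_j(\alpha)-\frac{1}{\mu^2m}.
\]
Applying this inequality to the successive edges of the journey proves part 3).
\end{Proof}

The next lemma is the main step. It shows that a follower cannot obtain a recent time stamp without also obtaining an exact estimate. No connectivity is assumed.

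\begin{Lemma}\label{Lbar}
Fix a solution as in Lemma \ref{Lage}, a time $t_*\ge t_1$ and a square matrix $A$, and let $L=\|A\|_\infty$. Let $e_0=0$, and let $e_1,\dots,e_N$ be locally absolutely continuous vector functions on $[t_*,\infty)$. Suppose that, for each $i\ge1$ and almost every $t\ge t_*$ with $p_i(t)>t_*$,
\begin{equation}\label{err}
\dot e_i=Ae_i+e^{L(\tau_i+1/\mu)/2}\sum_{j=0}^Na_{ij}g_{ij}\,\phi(e_j-e_i).
\end{equation}
Then $e_i(t)=0$ whenever $t\ge t_*$ and $p_i(t)\ge t_*+1/\mu$.
\end{Lemma}

\begin{Proof}
For $\xi>0$, let $\psi(\xi)=\big((1/\xi-1)^+\big)^2$. This function is $C^1$ and nonincreasing, vanishes on $[1,\infty)$, and tends to infinity as $\xi\to0$. We first show that, for $0<\xi<1$, $\delta\ge0$ and $\Gamma\ge1$,
\begin{equation}\label{key}
\Gamma|\psi'(\xi)|\,\delta^2\le4\sqrt\Gamma\,\big(\delta^{1/2}+\delta^2\big)\,
\phi\big(\Gamma\psi(\xi)-\Gamma\psi(\xi+\delta)\big).
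\end{equation}
Let $\bar\delta=\min\{\delta,1\}$. Since $(1-\xi-\delta)^+\le(1-\bar\delta)(1-\xi)$, we have $\psi(\xi+\delta)\le(1-\bar\delta)^2\psi(\xi)\le(1-\bar\delta)\psi(\xi)$. Consequently,
\[
\phi\big(\Gamma\psi(\xi)-\Gamma\psi(\xi+\delta)\big)\ge\phi\big(\Gamma\bar\delta\psi(\xi)\big)
\ge\sqrt\Gamma\,\bar\delta^{3/2}\phi(\psi(\xi)).
\]
Also, $(\delta^{1/2}+\delta^2)\bar\delta^{3/2}\ge\delta^2$ and $|\psi'|=2\sqrt\psi\,(1+\sqrt\psi)^2\le4\phi(\psi)$. These three inequalities give \eqref{key}.

Now let $\xi_i(t)=\mu(p_i(t)-t_*)$ and $\Gamma(t)=e^{L(t-t_*)}$. Fix $T>t_*$, and choose $\epsilon\in(0,1)$ such that $\psi(\epsilon)>|e_i(t)|_\infty$ for all $i$ and all $t\in[t_*,T]$. On this interval define
\[
W=\max\Big\{0,\ \max_{i\ge1,\ k,\ \varsigma=\pm1}
\big[\varsigma e_{ik}-\Gamma\psi(\max\{\xi_i,\epsilon\})\big]\Big\},
\]
where $e_{ik}$ is the $k$th entry of $e_i$. Each function in this maximum is absolutely continuous. Since $\xi_i(t_*)=-\mu\tau_i(t_*)\le0$, we have $W(t_*)=0$. We claim that $\dot W\le LW$ almost everywhere.

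At almost every $t$ with $W(t)=0$, we have $\dot W(t)=0$. Suppose that $W(t)>0$, and let $(i,k,\varsigma)$ attain the maximum. The choice of $\epsilon$ forces $\xi_i>\epsilon$, so \eqref{err} applies, and
\[
\varsigma e_{ik}=|e_i|_\infty=W+\Gamma\psi(\xi_i).
\]
If $\delta_{ij}=0$, then $g_{ij}=0$. If $\delta_{ij}>0$, then $\xi_j=\xi_i+\delta_{ij}$ by \eqref{stamp}, and $\varsigma e_{jk}\le W+\Gamma\psi(\xi_j)$. This holds for $j=0$ too, as $e_0=0$. Since $\phi$ is odd and increasing, we obtain in this case
\[
\varsigma\phi(e_{jk}-e_{ik})\le-\Phi_j,\qquad
\Phi_j=\phi\big(\Gamma\psi(\xi_i)-\Gamma\psi(\xi_i+\delta_{ij})\big).
\]
Moreover, $\varsigma(Ae_i)_k-\dot\Gamma\psi(\xi_i)\le L|e_i|_\infty-L\Gamma\psi(\xi_i)=LW$ and $\dot\xi_i=\mu\sum_ja_{ij}\delta_{ij}^2$. Thus, at almost every such $t$,
\[
\dot W\le LW+\mu\sum_{j=0}^Na_{ij}\Big[\Gamma|\psi'(\xi_i)|\delta_{ij}^2
-4e^{L(\tau_i+1/\mu)/2}\big(\delta_{ij}^{1/2}+\delta_{ij}^2\big)\Phi_j\Big].
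\]
If $\xi_i\ge1$, every bracket is zero. If $\xi_i<1$, then $t-t_*<\tau_i+1/\mu$, so $e^{L(\tau_i+1/\mu)/2}\ge\sqrt\Gamma$, and every bracket is nonpositive by \eqref{key}. The claim follows.

Gronwall's inequality now gives $W=0$ on $[t_*,T]$. Where $\xi_i\ge1$, this means that $e_i=0$. Since $T$ is arbitrary, the lemma is proved.
\end{Proof}

\begin{Theorem}\label{Tobs}
For any $S$, $\mu>0$, $t_0\ge0$ and initial states, every maximal solution of \eqref{leader}, \eqref{obs} has the following properties.
\begin{enumerate}
\item If a journey to $i$ satisfies
\begin{equation}\label{cond}
\alpha_0\ge t_0+\frac4\mu+\frac R{\mu^2},
\end{equation}
then $\hat S_i(t)=S$ and $\hat v_i(t)=v(t)$ for all $t\ge\alpha_\ell$.
\item Under Assumption \ref{Aper}, these equalities hold for all $i$ and all $t\ge T$, where $T<\infty$ depends only on the network, $t_0$ and $\mu$.
\item If the network is jointly connected, then $\tau_i$, $g_{ij}$ and $\kappa_i$ are bounded, and one can take
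\[
T=t_0+(N+1)\nu+\frac4\mu+\frac{N}{\mu^2\underline a h}.
\]
\end{enumerate}
\end{Theorem}

\begin{Proof}
Apply Lemma \ref{Lbar} with $t_*=t_1$ and $A=0$, letting $e_i$ list the entries of $\hat S_i-S$. It shows that $\hat S_i(t)=S$ whenever $t\ge t_1$ and $p_i(t)\ge t_0+3/\mu$. Hence $e_i=\hat v_i-v$ satisfies the hypothesis of the lemma with $t_*=t_0+3/\mu$ and $A=S$. Therefore $\hat v_i(t)=v(t)$ whenever $t\ge t_0+3/\mu$ and $p_i(t)\ge t_0+4/\mu$. By \eqref{cond} and Lemma \ref{Lage}, these conditions hold for $t\ge\alpha_\ell$. This proves part 1).

Under Assumption \ref{Aper}, each follower is the end of a path from node $0$ with at most $N$ persistent edges. Take $\alpha_0=t_0+4/\mu+N/\mu^2$, and choose $\alpha_1,\alpha_2,\dots$ in turn so that every $m_k=1$. Then $R\le N$ and \eqref{cond} holds. Let $T$ be the latest of the $N$ arrival times. This proves part 2). Part 3) is proved in Appendix A.
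\end{Proof}

\begin{Remark}
Let $T_i^*$ be the infimum of the arrival times of the journeys to $i$ that depart at or after $t_0$. This is the earliest time at which a message relayed from the leader can reach $i$. The departure of any such journey can be delayed slightly while keeping $m_1>0$, and then \eqref{cond} holds for all large $\mu$. Thus, for any $T>T_i^*$ and all large $\mu$, the estimates of follower $i$ are exact on $[T,\infty)$, for all leaders and all initial states.
\end{Remark}

\section{Main Result}\label{MR}

Choose $k_i>0$ and constants $\beta_{ki}$ such that $\lambda^{r_i-1}+\sum_{k=1}^{r_i-1}\beta_{ki}\lambda^{k-1}$ is Hurwitz. Let $\hat w_i$ be the part of $\hat v_i$ that corresponds to $w$, and define
\[
\varepsilon_{ki}=x_{ki}-C\hat S_i^{k-1}\hat v_i,\qquad
s_i=\varepsilon_{r_ii}+\sum_{k=1}^{r_i-1}\beta_{ki}\varepsilon_{ki},\qquad
\sigma_i=\frac{s_i}{|s_i|+e^{-t}}.
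\]
With $f_i=f_i(x_i,t)$, our control law consists of \eqref{obs} and
\begin{equation}\label{law}
\begin{split}
u_i&=C\hat S_i^{r_i}\hat v_i-\sum_{k=1}^{r_i-1}\beta_{ki}\varepsilon_{(k+1)i}
-f_i^T\hat\theta_i-d_i(\hat w_i)-\hat D_i\sigma_i-k_i(1+\|f_i\|^2)s_i,\\
\dot{\hat\theta}_i&=f_is_i,\qquad \dot{\hat D}_i=\sigma_is_i .
\end{split}
\end{equation}

\begin{Remark}
The ingredients of \eqref{law} are known. Its structure is the certainty equivalence design of \cite{LH,H24}. The term $\|f_i\|^2s_i$ is nonlinear damping \cite{KKK}, included because $f_i$ may be unbounded along the reference. The function $\sigma_i$ is a standard continuous substitute \cite{Qu} for the sign function used in \cite{H24}. If $b_i=0$, one may omit $\hat D_i$ and set $\hat D_i=D_i=0$ in the proof below. The law then depends on time only through $f_i$ and the weights, as in \cite{LH}.
\end{Remark}

\begin{Theorem}\label{Tmain}
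For every $S$ and every network satisfying Assumption \ref{Aper}, the law \eqref{obs}, \eqref{law} solves Problem \ref{P}, and $\hat S_i$, $\hat\theta_i$ and $\hat D_i$ are bounded. If, in addition, $v$ is bounded and $f_i$ is bounded uniformly in $t$ for bounded $x_i$, then $x_i$, $\hat v_i$ and $u_i$ are bounded.
\end{Theorem}

\begin{Proof}
Consider a maximal closed-loop solution. The observer does not involve the other follower states, so by Lemma \ref{Lage} its part of the solution extends to $[t_0,\infty)$. By Theorem \ref{Tobs}, it is exact after a finite time $T$. With $\beta_{r_ii}=1$, define
\[
\rho_{ki}=C\hat S_i^k\hat v_i-\frac{d}{dt}\big(C\hat S_i^{k-1}\hat v_i\big),\qquad
\rho_i=d_i(w)-d_i(\hat w_i)+\sum_{k=1}^{r_i}\beta_{ki}\rho_{ki}.
\]
These functions are locally integrable and vanish after $T$, so they are integrable on $[t_0,\infty)$. Let $\tilde\theta_i=\hat\theta_i-\theta_i$. From \eqref{plant} and \eqref{law}, we get $\dot\varepsilon_{ki}=\varepsilon_{(k+1)i}+\rho_{ki}$ for $k<r_i$, and
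\begin{equation}\label{sdot}
\dot s_i=-k_i(1+\|f_i\|^2)s_i-f_i^T\tilde\theta_i-\hat D_i\sigma_i+b_i+\rho_i .
\end{equation}
Hence $z_i=\col(\varepsilon_{1i},\dots,\varepsilon_{(r_i-1)i})$, which is absent if $r_i=1$, satisfies
\begin{equation}\label{zdot}
\dot z_i=A_iz_i+\col(0,\dots,0,s_i)+\col(\rho_{1i},\dots,\rho_{(r_i-1)i}),
\end{equation}
where $A_i$ is the companion matrix of the chosen Hurwitz polynomial.

Let $V_i=\frac12\big(s_i^2+\|\tilde\theta_i\|^2+(\hat D_i-D_i)^2\big)$. Since $|s_i|-s_i\sigma_i\le e^{-t}$ and $|s_i|\le1+V_i$,
\begin{equation}\label{Vdot}
\begin{split}
\dot V_i&=-k_i(1+\|f_i\|^2)s_i^2+s_ib_i-D_is_i\sigma_i+s_i\rho_i\\
&\le-k_i(1+\|f_i\|^2)s_i^2+D_ie^{-t}+|\rho_i|(1+V_i).
\end{split}
\end{equation}
By Gronwall's inequality, $V_i$ is bounded on the interval of existence. So are $s_i$, $\hat\theta_i$, $\hat D_i$ and, by \eqref{zdot}, all $\varepsilon_{ki}$. Thus $x_i$ is bounded on bounded intervals, and the solution is defined on $[t_0,\infty)$.

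Integrating \eqref{Vdot} shows that $(1+\|f_i\|^2)s_i^2$ is integrable. For $t\ge T$, \eqref{sdot} gives
\[
\Big|\frac{d}{dt}s_i^3\Big|\le3\big(k_i|s_i|+\|\tilde\theta_i\|+|\hat D_i|+D_i\big)(1+\|f_i\|^2)s_i^2 .
\]
The right-hand side is integrable, so $s_i^3$ has a limit. This limit is zero because $s_i^2$ is integrable. By \eqref{zdot}, $z_i\to0$, and hence all $\varepsilon_{ki}\to0$. For $t\ge T$ we have $\varepsilon_{ki}=x_{ki}-y_0^{(k-1)}$, which proves \eqref{goal}. Finally, if $v$ is bounded, then so are $\hat v_i$ and $x_i$, and the assertion on $u_i$ follows from \eqref{law}.
\end{Proof}

We next characterize the networks on which the problem can be solved by any law at all.

\begin{Theorem}\label{Tiff}
Suppose that $y_0$ does not tend to zero for some solution of \eqref{leader}. For a given network, Problem \ref{P} is solvable if and only if Assumption \ref{Arec} holds. For a dwell-time network, if any law \eqref{form} solves the problem, then so does \eqref{obs}, \eqref{law}.
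\end{Theorem}

\begin{Proof}
Let Assumption \ref{Arec} hold. For $t\in[k,k+1)$, let $\gamma(t)$ be one plus the sum of the reciprocals of those integrals $\int_k^{k+1}a_{ij}\,dt$ that are positive. The weights $\gamma a_{ij}$ are locally bounded and describe the same edges. A recurrent edge has $\int_k^{k+1}\gamma a_{ij}\,dt\ge1$ for infinitely many $k$, so the new weights satisfy Assumption \ref{Aper}. By Theorem \ref{Tmain}, the law \eqref{obs}, \eqref{law} with $\gamma a_{ij}$ in place of $a_{ij}$ solves the problem.

Conversely, suppose that a law solves the problem, while the set $U$ of followers not reachable along recurrent edges is nonempty. Choose $t_0$ such that $a_{ij}=0$ almost everywhere on $[t_0,\infty)$ for all $i\in U$ and $j\notin U$. Take a maximal solution from $t_0$ with $v=0$, and let $Z$ collect its components $(x_i,\zeta_i)$, $i\in U$. Then $x_{1i}\to0$ for $i\in U$. The equations for $Z$ contain neither $x_0$ nor the states of the other followers.

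Now keep $w=0$ and choose $x_0$ so that $y_0$ does not tend to zero. Regard $Z$ as a given signal, and take a maximal solution of the equations of the other followers. It is either global or unbounded on a bounded interval, so together with $Z$ it forms a maximal closed-loop solution. Hence $x_{1i}-y_0\to0$ for $i\in U$, a contradiction. The last assertion follows from Remark \ref{Rjc} and Theorem \ref{Tmain}.
\end{Proof}

The factor $\gamma$ in this proof requires advance knowledge of the network. It is not needed under Assumption \ref{Aper}.

Suppose next that the leader transmits only $S$ and $y_m=Fv$, where $F$ is known. We give each follower two Gramian filters that are cleared in turn. For $k=0,1$, let $\vartheta_k(t)\in[0,4)$ equal $t+2k$ modulo $4$, and let $E_k=e^{S\vartheta_k(t)}$. Filter $k$ is \emph{active} when $\vartheta_k\ge1$. Its states $M_{ik}\in\R^{q\times q}$ and $\chi_{ik}\in\R^q$ obey
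\begin{equation}\label{filter}
(\dot M_{ik},\dot\chi_{ik})=
\begin{cases}
-4\big(\phi(M_{ik}),\ \phi(\chi_{ik})\big),&\vartheta_k<1,\\
a_{i0}\big(E_k^TF^TFE_k,\ E_k^TF^Ty_m\big),&\vartheta_k\ge1.
\end{cases}
\end{equation}
With $\operatorname{adj}$ denoting the adjugate, let
\[
\Delta_i=\sum_{k\text{ active}}\det M_{ik},\qquad
Y_i=\sum_{k\text{ active}}E_k\operatorname{adj}(M_{ik})\chi_{ik}.
\]
In the equations \eqref{obs} of follower $i$, replace $a_{i0}$ by $a_{i0}\Delta_i^2$ and $\hat v_0$ by $Y_i/\Delta_i$. The product $\Delta_i^2\phi(Y_i/\Delta_i-\hat v_i)$ extends continuously by zero to $\Delta_i=0$, because both powers in $\phi$ are less than two. The data $S$ and $y_m$ are used only when $a_{i0}>0$.

\begin{Theorem}\label{Tout}
For every $S$ such that $(F,S)$ is observable, and every dwell-time network satisfying Assumption \ref{Aper}, the modified observer together with \eqref{law} and \eqref{filter} solves Problem \ref{P}.
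\end{Theorem}

\begin{Proof}
The filter states are bounded on bounded intervals. The bounds on $\tau_i$ and $\hat S_i$ in the proof of Lemma \ref{Lage} are unchanged. In the bound on $\dot W$ there, the term from the leader adds at most $\kappa_ia_{i0}g_{i0}\Delta_i^2\phi(|Y_i|_\infty/|\Delta_i|)$, which is locally bounded. Hence the observer has no finite escape time.

Since $\int_0^\infty dy/\phi(y)=\pi<4$, one full inactive phase brings a filter to zero. For $t\ge t_0+4$, each active filter has therefore started its current active phase from zero. During that phase, $v=E_kc$ for a constant vector $c$, so $M_{ik}$ is positive semidefinite and $\chi_{ik}=M_{ik}c$. It follows that $Y_i=\Delta_iv$. On $[t_0+4,\infty)$, the modified observer thus coincides with \eqref{obs} for the weights $a_{i0}\Delta_i^2$ and $a_{ij}$, $j\ge1$.

Let $(0,i)$ be persistent, and let $h'=\min\{h,1\}$. There are infinitely many disjoint intervals $J\subset[t_0+4,\infty)$ of length $h'$ on which $a_{i0}\ge\underline a$. An active phase of length $3$ begins every $2$ time units, so each $J$ lies in an active phase of some filter $k$. On the second half of $J$,
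\[
M_{ik}\ge\underline a\int_\vartheta^{\vartheta+h'/2}e^{S^Ts}F^TFe^{Ss}\,ds
\]
for some $\vartheta\in[1,4]$. By observability and compactness, the right-hand side is at least $c_0I$, with $c_0>0$ independent of $\vartheta$. Hence $\Delta_i\ge c_0^q$ there, and $\int^\infty a_{i0}\Delta_i^2\,dt=\infty$.

The new weights therefore satisfy Assumption \ref{Aper}. By Theorem \ref{Tobs} with initial time $t_0+4$, the estimates are exact after a finite time. The proof of Theorem \ref{Tmain} uses only this fact and their global existence, so it applies again.
\end{Proof}

\begin{Remark}
In \cite{H24}, $w$ is absent and $y_m=y_0$. Observability is then no restriction. Indeed, $\col(y_0,\dots,y_0^{(q-1)})$ is the state of an observable leader whose matrix is the companion matrix of the characteristic polynomial of $S$, and a follower that receives $S$ can compute this matrix. Theorem \ref{Tout} thus solves the problem of \cite{H24} without marginal stability, undirected graphs, bounded windows, or a bound on $f_i$ that is uniform in time. Our followers exchange their full estimates $\hat v_i$, whereas those of \cite{H24} exchange estimated outputs and observer gains, together with the estimates of $S$.
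\end{Remark}

Our last result shows that a non-Lipschitz term such as $\phi$ cannot be avoided. Take $N=1$ and $f_1=0$, $d_1=0$, $b_1=0$. Let $\Sigma$ be the set of weights $a_{10}$ that equal $0$ or $1$ on each interval $[k,k+1)$ and equal $1$ on infinitely many of them. These are dwell-time networks satisfying Assumption \ref{Aper}. Call a law \eqref{form} \emph{locally Lipschitz} if, for each leader trajectory and each value of $a_{10}$, the closed-loop right-hand side is locally Lipschitz in $(x_1,\zeta_1)$, uniformly on bounded time intervals.

\begin{Theorem}\label{Tlip}
Let $\eta>0$, and let $\mathcal L$ be an uncountable set of pairs $(S,v(0))$ such that the outputs of any two of them satisfy $\limsup_{t\to\infty}|y_0(t)-\bar y_0(t)|>2\eta$. No locally Lipschitz law \eqref{form}, of any finite dimension, gives global solutions with $x_{11}-y_0\to0$ for all leaders in $\mathcal L$, all networks in $\Sigma$ and all $(x_1(0),\zeta_1(0))$.
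\end{Theorem}

The proof is given in Appendix B.

\begin{Remark}
One such family is $y_0=\cos\omega t$, $\omega\in[1,2]$, with $\eta=1/3$, since the difference of two members has mean square $1$. These leaders satisfy the spectral assumption of \cite{LH}, and the law of \cite{LH} is locally Lipschitz. Theorem \ref{Tmain} therefore cannot be obtained by a finer analysis of that law or by another choice of its gains. A second family is $y_0=ct$, $c\in\R$, for which $S$ is even known in advance. Theorem \ref{Tlip} does not apply to laws with a prescribed initial state or to laws tailored to one network.
\end{Remark}

\section{An Example}\label{EX}

Take four van der Pol oscillators as in \cite{LH}, that is, \eqref{plant} with $r_i=2$ and $f_i=\col\big(-x_{1i},\,x_{2i}(1-x_{1i}^2)\big)$. Let the $d_i$ be any known continuous functions, and let
\[
S_a=\begin{bmatrix}0&1\\-1&1\end{bmatrix},\qquad
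S_b=\begin{bmatrix}0&0.5\\-0.5&0\end{bmatrix},\qquad C_a=[\,1\ \ 0\,].
\]
The reference oscillates with an amplitude proportional to $e^{t/2}$.

For $i=1,\dots,4$, let $a_{i,i-1}=1$ on the intervals $[2^k,2^k+1)$ with $k\ge1$ and $k\equiv i\pmod4$, and let $a_{i,i-1}=0$ elsewhere. Let $a_{i0}=0$ for $i\ge2$. The remaining weights are arbitrary, and may form directed cycles among the followers. The leader is cut off on the intervals $[2^{4n+1}+1,2^{4n+5})$, $n\ge0$. Both assumptions of \cite{LH} fail, but Assumption \ref{Aper} holds.

Take $t_0=0$ and $\mu=3$. The path $0,1,\dots,i$, with the first $i+1$ of the times $2,3,5,9,17$, is a journey of resistance $i\le4$. Condition \eqref{cond} holds because $4/3+4/9<2$. By Theorem \ref{Tobs}, the four followers know $S$ and $v(t)$ exactly from the times $3$, $5$, $9$ and $17$ on, whatever the initial states and the remaining weights. By Theorem \ref{Tmain}, the law \eqref{law} with $k_i=\beta_{1i}=1$ gives $x_i-x_0\to0$.

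\section{Conclusion}\label{CON}

For the followers \eqref{plant} and an arbitrary linear leader, consensus is achievable whenever the persistent edges contain a spanning tree rooted at the leader. For dwell-time networks, a non-decaying reference and arbitrary initial times, this condition is also necessary. The results assume exact data and that the leader transmits its matrix. Only the estimation is exact in finite time, while the tracking is asymptotic. If the outages are unbounded, the ages and the observer gains can be unbounded too, and no robustness to noise is claimed.

\appendix

\subsection{Proof of part 3) of Theorem \ref{Tobs}}

\begin{Proof}
For any $\alpha\ge0$, the interval $[\alpha,\alpha+(N+1)\nu]$ contains $N$ consecutive windows. Let $U_0=\{0\}$. Let $U_k$ consist of $U_{k-1}$ and all nodes that receive an edge from $U_{k-1}$ during the $k$th of these windows. The union graph of each window has a spanning tree rooted at node $0$, so $U_k\ne U_{k-1}$ unless $U_{k-1}$ contains all nodes. Hence $U_N$ contains all nodes.

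Each follower is thus reached by at most $N$ edges that appear in distinct windows, in the right order. Each of them has integral at least $\underline a h$ over its window. This gives a journey that departs at $\alpha$, arrives by $\alpha+(N+1)\nu$, and has resistance at most $R_0=N/(\underline a h)$.

With $\alpha=t_0+4/\mu+R_0/\mu^2$, part 1) yields the stated $T$. With $\alpha=t-(N+1)\nu\ge t_1$, Lemma \ref{Lage} yields $0\le\tau_i(t)\le(N+1)\nu+R_0/\mu^2$. So the ages are bounded. Since the $\hat S_i$ are bounded, so are $g_{ij}$ and $\kappa_i$.
\end{Proof}

\subsection{Proof of Theorem \ref{Tlip}}

The construction of the network below resembles the locking sequence argument of inductive inference \cite{BB}.

\begin{Proof}
Suppose that such a law exists, and write $Z=\col(x_1,\zeta_1)\in\R^n$. Identify $a_{10}$ with the binary sequence of its values. Solutions are unique in both time directions and depend continuously on $Z(0)$. They exist on $[0,\infty)$ for every binary sequence, since every finite word is a prefix of a member of $\Sigma$.

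Fix a leader in $\mathcal L$. For a finite binary word $\varpi$ of length $|\varpi|$, let $K_\varpi$ be the set of all $Z(0)$ whose solution under the sequence $\varpi00\cdots$ satisfies
\[
|x_{11}(t)-y_0(t)|\le\eta\quad\text{for all }t\ge|\varpi|.
\]
Each $K_\varpi$ is closed. We claim that these sets cover $\R^n$. Suppose that $Z(0)$ lies in none of them. Then any word can be extended by finitely many zeros so that the error exceeds $\eta$ at some time during the extension. Start with the word $1$, make such an extension, append a $1$, and repeat. The resulting sequence lies in $\Sigma$, and its error exceeds $\eta$ at arbitrarily late times. This contradicts the assumed convergence and proves the claim.

By the Baire category theorem, some $K_\varpi$ contains an open ball. Let $k=|\varpi|$. Under $\varpi$, the map $Z(0)\mapsto Z(k)$ is continuous and injective. By invariance of domain, the image of the ball is open, so it contains a point $Z^*\in\mathbb Q^n$. The solution that starts from $Z^*$ at time $k$ and runs with $a_{10}=0$ therefore satisfies $|x_{11}(t)-y_0(t)|\le\eta$ for all $t\ge k$.

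We have assigned to each leader a pair $(k,Z^*)$ from a countable set. Two different leaders must receive the same pair. When $a_{10}=0$, the equation for $Z$ does not involve the leader. Hence one and the same function $x_{11}$ stays within $\eta$ of both outputs on $[k,\infty)$. Thus $|y_0-\bar y_0|\le2\eta$ there, contrary to the hypothesis.
\end{Proof}

\end{document}
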